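# The Khuller–Raghavachari Algorithm Has Asymptotic Ratio 5 − 2√3 on Simple Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The depth-first algorithm of Khuller and Raghavachari for finding a small k-edge-connected spanning subgraph is studied. Its authors bounded its performance ratio by 1.85. For large even k, later analyses lowered the bound to 1.7 and then to 1.61. The following results are obtained:

1. For every k ≥ 5 there are simple graphs, and executions of the algorithm on them, with ratio greater than 3/2. As k grows, the ratio of these examples tends to 5 − 2√3 = 1.5358….
2. On simple graphs every execution has ratio at most 5 − 2√3 + O((log k)/k). Thus the examples are asymptotically the worst possible among simple graphs.
3. On multigraphs the ratio is at most 11/7 < 1.572 for even k, and at most 11/7 + 1/k for odd k.

## 1 Introduction

Given a k-edge-connected graph G, we wish to find a k-edge-connected spanning subgraph with as few edges as possible. Such a subgraph is a cheapest network that survives k − 1 link failures when all links cost the same. The problem is NP-hard for k ≥ 2, and the union of k successive maximal forests comes within a factor of 2 [9].

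Khuller and Raghavachari [6] gave the first algorithm whose ratio is bounded by a constant below 2 for all k. We call it the *KR algorithm*. It raises the connectivity two units at a time, each time adding a depth-first forest and some back edges. The algorithm has since been analyzed twice more, each time with a better bound. In this paper we ask where such improvements must stop. For simple graphs we determine the limit exactly.

### 1.1 Our results

Let ρ_k be the supremum of the ratio of the KR algorithm over all simple k-edge-connected graphs and all executions. Let ρ*_k be the same supremum over multigraphs, so that ρ_k ≤ ρ*_k.

**Results for simple graphs:** The original analysis [6] gave the bound 1.85. Fernandes [3] proved 1.75 for all k and 1.7 for large k. The best bound known to us is due to Gabow [4]. He proved ρ*_k ≤ 1 + (1 − 1/k)^{k/2} < 1 + e^{−1/2} < 1.61 for even k, and obtained 1 + e^{−1/2} for odd k with a modified algorithm. For k = 2 the algorithm is the 3/2-approximation of Khuller and Vishkin [7]. We know of no earlier example that rules out a ratio of 3/2 for all even k.

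We show that

$$5-2\sqrt3-O(1/k)\;\le\;\rho_k\;\le\;5-2\sqrt3+O((\log k)/k),$$

and that ρ_k > 3/2 for every k ≥ 5 (Theorems 3.4 and 3.8). The lower bound holds even if redundant edges are afterwards deleted from the output.

The constant arises as follows. In our examples the algorithm buys one back edge for each leaf of each depth-first tree. The leaves are independent in the graph of unused edges. When the optimum is k-regular, this initially limits them to half of the vertices. However, a vertex that is internal during a fraction s of the phases can use up a fraction s of its optimal edges. To be a leaf in the other phases it then needs only 1 − s partner vertices, and these can be leaves while it is internal. The average fraction of leaves becomes (1 − s²)/(2 − s), whose maximum is 4 − 2√3. The difficulty is that an edge needed by a late search is already present during all earlier searches and must not disturb them.

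**Results for multigraphs:** We prove ρ*_k ≤ 11/7 for even k and ρ*_k ≤ 11/7 + 1/k for odd k (Theorem 4.4). This improves Gabow's bound for every even k ≥ 6. For large k the ratio on multigraphs therefore lies between 1.535 and 1.572. We do not determine it exactly.

All of these results concern the KR algorithm, not the approximability of the problem. Other methods achieve better ratios for large k. Matching gives 1 + 2/(k + 1) on simple graphs [2], and linear programming gives 1 + 2/k on multigraphs [5].

## 2 Preliminaries

Throughout, k ≥ 2, T = ⌊k/2⌋, [p] = {1, …, p}, and G = (V, E) is k-edge-connected with n vertices. Let G* be an optimal solution and OPT its number of edges. Every degree in G* is at least k, so OPT ≥ kn/2. An edge *crosses* a vertex set if exactly one of its ends is in the set.

The KR algorithm starts with the empty subgraph S_0 and runs phases i = 1, …, T. Let R_i = G − S_{i−1} be the graph of unused edges. Phase i has two steps.

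1. Add a depth-first maximal spanning forest F_i of R_i. Every edge of R_i joins a vertex to one of its ancestors in F_i. Let D_v be the set of descendants of v, including v.
2. Scan the edges of F_i in post-order. If a vertex v and its parent are separated by a cut of 2i − 1 edges in the current solution, add a back edge that leaves D_v and goes as high as possible. We then say that v is *triggered*.

Let B_i be the set of back edges added, let b_i = |B_i|, and put S_i = S_{i−1} ∪ F_i ∪ B_i. The graph S_i is 2i-edge-connected [6, Theorem 3.4 and its proof]. The output S is S_T if k is even. If k is odd, a maximal spanning forest of G − S_T is added. An *execution* is any choice of roots, search orders, ties and final forest.

The next lemma is essentially contained in [6, Lemmas 3.6 and 3.7].

**Lemma 2.1** *For the vertices v triggered in phase i one can choose sets W_v ⊆ V such that:*

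*(a) exactly 2i − 2 edges of S_{i−1} cross W_v;*

*(b) W_v is the union of D_v and some trees of F_i that do not contain v;*

*(c) no edge of R_i crosses two of these sets, and the back edge added for v is the only edge of B_i that crosses W_v.*

*Proof:* Let W_v be the side containing v of the cut that triggered v. It is crossed by at least 2i − 2 edges of S_{i−1} and by the edge from v to its parent. Hence it is crossed by no other edge present at that moment. This gives (a) and (b).

Suppose that e ∈ R_i crosses W_v and W_{v′}. By (b), its lower end is in D_v ∩ D_{v′} and its upper end is in neither set. We may assume that v′ is a proper ancestor of v. Then e is a back edge, and it was available when v was scanned. The edge chosen for v goes at least as high as e, so it crosses W_{v′}. It was present when v′ was scanned, which is a contradiction. Since each edge of B_i crosses its own set, (c) follows. ∎

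We fix these sets. A cycle crosses each set an even number of times, so (c) has the following consequence.

**Corollary 2.2** *Let K be a set of vertices triggered in phase i. Suppose that V is partitioned so that each W_v, v ∈ K, is a union of classes. Then the back edges added for K form a forest when the classes are contracted.*

We use two other published results.

- (Ore [10].) A simple graph with ν ≥ 3 vertices and minimum degree at least (ν + 1)/2 has a Hamiltonian path between any two of its vertices.
- (Lo, Schmidt and Thorup [8, Theorem 2].) The vertices of a connected simple graph with n vertices and minimum degree δ can be partitioned into O(n/δ) classes, none of which is split by any minimum cut having at least two vertices on each side.

## 3 Simple Case

### 3.1 The construction

Fix integers m and g with 0 ≤ m ≤ T and g ≥ 2. Let N be a large multiple of k!. In Sections 3.1 and 3.2, and in the proof of Theorem 3.4, O(1) denotes a quantity bounded in terms of k and g alone.

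For each I ⊆ [m] create a set X_I of kN vertices and a set Y_I of (k − 2|I|)N vertices. Let X and Y be their respective unions, and let U = X ∪ Y. Each vertex of U has a *schedule*:

$$\sigma(v)=[T]\setminus I\quad (v\in X_I),\qquad \sigma(v)=I\quad(v\in Y_I).$$

The set L_j = {v ∈ U : j ∈ σ(v)} will be the set of leaves in phase j. It contains X_∅, so it is not empty.

All other vertices will lie on one path in phase j. Two consecutive vertices of this path must not have been leaves together in an earlier phase. The next lemma lets us arrange this. It is an elementary relative of Berge's pairing theorem for hereditary set families [1].

**Lemma 3.1** *Let p ≤ k. Suppose that the elements of a set are labeled by subsets of [p], and that each label A occurs N·f(|A|) times, where f is nonincreasing and integer-valued. Then the set can be partitioned into O(1) pairs of blocks such that the label is constant on each block, and paired blocks have equal sizes and disjoint labels.*

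*Proof:* For each A with |A| > p/2, pair all elements labeled A with equally many elements labeled [p] ∖ A. This is possible because f is nonincreasing. The remaining labels have sizes a ≤ p/2. The number of elements left with a given label is a multiple of N that depends only on a.

If a ≥ 1, divide the elements left with label A into $\binom{p-a}{a}$ equal blocks (A, A′), one for each a-set A′ disjoint from A. Pair (A, A′) with (A′, A). Finally, divide the elements left with the empty label into two halves and pair these. ∎

We now place edges on U in stages 0, 1, …, T. An edge is only ever added between vertices whose current distance is at least g. Thus the graph stays simple and all its cycles are longer than g. Degrees will never exceed 2k, so this rule forbids at most (2k)^g = O(1) partners for any vertex.

*Stage 0.* Give each vertex of X_I a quota of k − 2|I| edges, and each vertex of Y_I a quota of k edges. The two sets have the same total quota. Add edges between X_I and Y_I, respecting the quotas, for as long as possible. If a vertex is then below quota, both sets contain such vertices, and every one of them in X_I is at distance less than g from every one in Y_I. So all but O(1) vertices meet their quotas.

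*Stage j ≥ 1.* Label each v ∈ U ∖ L_j by σ(v) ∩ [j − 1], and let p = min(j − 1, m).

- The set X ∖ L_j is empty if j > m. Otherwise each subset of [p] occurs equally often as a label in it.
- In Y ∖ L_j the label A ⊆ [p] occurs $N\sum_{I'\subseteq[m]\setminus[j]}(k-2|A|-2|I'|)$ times.

So Lemma 3.1 applies to X ∖ L_j and, separately, to Y ∖ L_j. For each pair of blocks, grow a path of new edges that alternates between the two blocks for as long as possible. It misses only O(1) of their vertices. Regard each missed vertex as a path by itself.

We obtain q_j = O(1) paths that partition U ∖ L_j. Each lies in X or in Y. The ends of a stage j edge do not both belong to L_i for any i ≤ j.

*Hubs.* Add a clique Z and join all of its vertices to all of U. We take |Z| = O(1), large enough that |Z| ≥ max_j q_j + 2k + 3, and that Z contains disjoint sets Z_1, …, Z_T with |Z_j| = q_j + 2 and one further vertex. This completes the simple graph G.

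### 3.2 Proof of correctness

**Lemma 3.2** *G is k-edge-connected, and OPT ≤ k|U|/2 + k|U|/g + O(1).*

*Proof:* Let H be the graph on U formed by the stage 0 edges and the path edges inside X. A vertex of X_I lies on a path in exactly the stages j ∈ I. Hence all degrees in H are at most k, and all but O(1) of them equal k.

Call a nonempty W ⊆ U *deficient* if the number d(W) of edges of H crossing it is less than k. The inequality

$$d(W\setminus W')+d(W'\setminus W)\le d(W)+d(W')$$

shows that distinct minimal deficient sets are disjoint. If W induces a forest and all its vertices have degree k, then d(W) ≥ k|W| − 2(|W| − 1) ≥ k. So each deficient set contains a cycle or a vertex of degree less than k. There are therefore at most |U|/g + O(1) minimal deficient sets.

Add to H the clique Z, and k edges to Z from one vertex of each minimal deficient set. A cut that splits Z has at least k edges. Any other cut has a side W ⊆ U, which either is not deficient or contains one of the chosen vertices. So this subgraph is k-edge-connected, and it has the stated size. ∎

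**Lemma 3.3** *There is an execution on G that outputs ⌈k/2⌉(n − 1) + Σ_j |L_j| edges, and in whose output every vertex of U has degree k.*

*Proof:* We describe the phases inductively. The edges added in phase j will have these properties:

- inside U they are exactly the stage j edges;
- inside Z they form a path;
- those between U and Z have their hub end in Z_j;
- exactly two of them meet each vertex of U.

Assume this for all phases before j.

First, L_j is independent in R_j. Indeed, the ends of a stage 0 edge have disjoint schedules. The edges of stages 1, …, j − 1 have been used. The ends of an edge of stage j or later do not both belong to L_j.

Write q = q_j and Z_j = {r, z_0, …, z_q}, and let Q_1, …, Q_q be the stage j paths. At most k clique edges have been used at any hub, and Z ∖ {z_1, …, z_q} has at least 2k + 3 vertices. By Ore's theorem, R_j contains a path from r to z_0 that visits exactly these vertices. Continue this path through

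$$Q_1,\ z_1,\ Q_2,\ z_2,\ \dots,\ Q_q,\ z_q .$$

All the edges needed are unused, and the resulting path covers V ∖ L_j.

Let the search start at r and follow this path. Since L_j is independent in R_j, its vertices then become leaves attached to z_q.

The scan meets the leaf edges first. When v ∈ L_j is scanned its degree is 2j − 1, so it is triggered. Its highest back edge is vr. After the leaves have been scanned, the edges added in this phase form a 2-edge-connected spanning subgraph. The solution is therefore 2j-edge-connected, and no other vertex is triggered. The phase adds n − 1 + |L_j| edges and has the four properties.

If k is odd, the unused clique edges still connect Z. As the final forest take a spanning tree of Z, together with all edges from U to a hub outside Z_1 ∪ … ∪ Z_T. ∎

### 3.3 Performance on the examples

**Theorem 3.4** *For all integers k ≥ 2 and 0 ≤ m ≤ ⌊k/2⌋,*

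$$\rho_k\;\ge\;1+\frac{k^2-m(m+1)}{k(2k-m)} .$$

*In particular, ρ_k > 3/2 for k ≥ 5, and ρ_k ≥ 5 − 2√3 − O(1/k).*

*Proof:* Over all I ⊆ [m], the average of |I| is m/2 and the average of |I|² is m(m + 1)/4. Hence |U| = 2^m N(2k − m), and

$$\sum_j|L_j|=N\sum_I\bigl(k(T-|I|)+(k-2|I|)|I|\bigr)=2^mN\Bigl(kT-\frac{m(m+1)}2\Bigr).$$

Apply Lemmas 3.2 and 3.3, let N → ∞, and then let g → ∞. This gives

$$\rho_k\ge\frac{2\lceil k/2\rceil}{k}+\frac{2kT-m(m+1)}{k(2k-m)} .$$

For even k this is the stated bound. For odd k it exceeds the stated bound by 1/k − 1/(2k − m) ≥ 0.

With m = 1, the stated bound is greater than 3/2 when k > 4. With m = ⌊sk⌋ and s = 2 − √3, it is at least

$$1+\frac{1-s^2}{2-s}-O(1/k)=5-2\sqrt3-O(1/k).\qquad∎$$

**Remark:** Every vertex of U has degree k in the output, so only edges inside Z can be redundant. Pruning the output to a minimal solution therefore does not affect the theorem.

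### 3.4 A matching upper bound

Now let G be any simple k-edge-connected graph, and fix any execution. In this section all constants hidden in O(·) are absolute.

Call v *active* in phase i if it is triggered and W_v = {v}. Such a vertex is a leaf of F_i. By Lemma 2.1 it receives exactly two edges in phase i and has degree 2i in S_i. Let α be the number of pairs (v, i) with v active in phase i. We first show that these pairs account for nearly all back edges.

**Lemma 3.5** *Σ_i b_i ≤ α + O(n log k).*

*Proof:* Consider the vertices v that are triggered but not active in phase i.

Suppose that V ∖ W_v is a single vertex u. By Lemma 2.1(b), u is a root and v is its only child. By Lemma 2.1(a), u has at least k − 2i + 2 neighbors in R_i, all of them in its tree. So there are at most n/(k − 2i + 2) such vertices v.

Otherwise both sides of W_v have at least two vertices. If i ≥ 2, then W_v is a minimum cut of the simple graph S_{i−1}, whose minimum degree is at least 2i − 2. The theorem of Lo, Schmidt and Thorup and Corollary 2.2 show that there are O(n/i) such vertices v. For i = 1 this bound is trivial. Summing over i proves the lemma. ∎

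We will charge the active pairs to the edges of G*. This requires a few definitions.

- Let τ(v) be the last phase in which v is active, or 0 if there is none. The vertex v is *alive* in phases 1, …, τ(v).
- A vertex is *low* in phase i if it is alive and all of its children in F_i, if any, are leaves. Let ℓ(v) be the number of phases in which v is low.
- An active vertex is low. A vertex that is low but not active is *idle*.
- An edge is *early* if it is added in a phase in which both of its ends are alive. Let η(v) be the number of early edges at v.

Let ω be the number of pairs (v, i) with v idle in phase i, so that Σ_v ℓ(v) = α + ω. Let c be the total number of trees in F_1, …, F_T.

**Lemma 3.6** *If an edge uv of G is not early, then ℓ(u) + ℓ(v) ≤ k/2.*

*Proof:* It suffices to show that u and v are never low in the same phase. Suppose both are low in phase i. Then both are alive in phases 1, …, i, so uv ∉ S_i. Hence uv ∈ R_i, and one end, say u, is an ancestor of the other. Since u is low, v is a child of u. Since G is simple, uv ∈ F_i ⊆ S_i, which is a contradiction. ∎

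**Lemma 3.7** *There are numbers ε(v) ≥ 0 with Σ_v ε(v) ≤ 3ω + c such that η(v) ≤ k − 2ℓ(v) + ε(v) for all v.*

*Proof:* Let d_i(v) be the degree of v in F_i ∪ B_i. Then

$$\sum_{i\le\tau(v)}d_i(v)=2\tau(v)\le k. \tag{1}$$

Let ω(v) be the number of phases in which v is idle. Let e(v) be the number of early edges that v receives in phases in which it is active. In those phases it also receives 2(ℓ(v) − ω(v)) − e(v) edges that are not early. By (1), the bound on η(v) holds with ε(v) = 2ω(v) + e(v). It remains to prove that Σ_v e(v) ≤ ω + c.

We count these edges at their upper ends. For u alive in phase i, let e_i(u) be the number of edges of F_i ∪ B_i that join u to a proper descendant active in phase i. We claim that

$$e_i(u)\le d_i(u)-2+\mathbf 1[u\text{ is idle in phase }i]+\mathbf 1[u\text{ is a root of }F_i].$$

If u is active, then e_i(u) = 0 and d_i(u) = 2. Suppose that u is not active. Unless it is a root, it has an edge to its parent. Unless it is idle, it has an edge to a child that is not a leaf. Neither edge is counted by e_i(u), and the claim follows.

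Sum the claim over all u and all i ≤ τ(u). By (1), the terms d_i(u) − 2 add up to zero. This gives Σ_v e(v) ≤ ω + c. ∎

**Theorem 3.8** *ρ_k ≤ 5 − 2√3 + O((log k)/k). Consequently ρ_k → 5 − 2√3 as k → ∞.*

*Proof:* Let θ = (2 + √3)/4. Then 1/(2θ) = 4 − 2√3 and √(2θ) = (1 + √3)/2. For 0 ≤ x ≤ 1 define

$$\varphi(x)=\begin{cases}\theta x&\text{if }\theta x\le \frac12,\\[2pt] \theta+\frac12-\frac1{2x}&\text{otherwise.}\end{cases}$$

This function is increasing and has values in [0, 1). Writing y⁺ = max(y, 0), it satisfies

$$\varphi(x)-(1-x)\bigl(\varphi(x)-\tfrac12\bigr)^+=\theta x. \tag{2}$$

It also satisfies φ(x) + φ(1 − x) ≤ 1. To see this, assume x ≥ 1/2. If θx ≤ 1/2, the sum is θ < 1. Otherwise the sum is

$$2\theta+\tfrac12-\theta x-\tfrac1{2x}\;\le\;2\theta+\tfrac12-\sqrt{2\theta}\;=\;1 .$$

Put x_v = 2ℓ(v)/k. Let each early edge of G* pay 1/2 to each of its ends. Let every other edge uv of G* pay φ(x_u) to u and φ(x_v) to v. By Lemma 3.6, no edge pays more than 1 in total.

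A vertex v has at least k edges in G*, and at most η(v) of them are early. By Lemma 3.7 and (2), it receives at least

$$k\varphi(x_v)-\bigl(k(1-x_v)+\varepsilon(v)\bigr)\bigl(\varphi(x_v)-\tfrac12\bigr)^+\;\ge\;2\theta\,\ell(v)-\frac{\varepsilon(v)}2 .$$

Summing over v and using 2θ > 3/2, we obtain

$$\mathrm{OPT}\ge2\theta(\alpha+\omega)-\frac{3\omega+c}2\ge2\theta\alpha-\frac c2 .$$

Thus α ≤ (4 − 2√3)OPT + c. The forests, including the final one for odd k, have at most ⌈k/2⌉n − c edges. By Lemma 3.5,

$$|S|\le \frac{kn}2+(4-2\sqrt3)\,\mathrm{OPT}+O(n\log k).$$

Since kn/2 ≤ OPT, the bound follows. The limit follows from this bound and Theorem 3.4. ∎

## 4 Multigraph Case

With parallel edges, most of the sets W_v may have many vertices on both sides, and Lemma 3.5 is no longer available. We show instead that the back edges can be attributed to n − 1 abstract items, each with its own schedule of phases.

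### 4.1 Basic technique

Fix an execution on a multigraph. For phase i, group together the vertices that are separated by no set W_v of that phase. By Corollary 2.2, B_i is a forest on these groups. Choose one group from each tree of this forest, and merge the chosen groups.

The result is a partition Π_i of V into b_i + 1 classes, on which B_i is a spanning tree. For a pair e of vertices, let χ_i(e) = 1 if they lie in different classes of Π_i, and χ_i(e) = 0 otherwise. We extend functions on pairs additively to edge sets.

**Lemma 4.1** *For each phase i,*

$$(k-i+1)\,b_i+\sum_{j<i}\chi_i(B_j)\le\mathrm{OPT}.$$

*Proof:* Let cr(e) be the number of sets W_v of phase i that e crosses. Then cr(e) ≥ χ_i(e) for every edge, and cr(e) ≤ 1 for e ∉ S_{i−1}. Each set is crossed by at least k edges of G* and by exactly 2i − 2 edges of S_{i−1}. Hence

$$kb_i\le\sum_{e\in G^*}\mathrm{cr}(e)\le\mathrm{OPT}+\sum_{e\in S_{i-1}}\bigl(\mathrm{cr}(e)-\chi_i(e)\bigr)=\mathrm{OPT}+(2i-2)b_i-\sum_{j<i}\bigl(\chi_i(F_j)+\chi_i(B_j)\bigr).$$

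For j < i we have B_i ⊆ R_j, so the ends of each edge of B_i are connected in F_j. Thus F_j connects all classes of Π_i, and χ_i(F_j) ≥ b_i. ∎

Accounting for the edges of earlier phases in this way is the idea behind the analyses of Fernandes [3] and Gabow [4]. For even k, dropping the sum in Lemma 4.1 gives the ratio 1 + ln 2 < 1.7. The estimate χ_i(B_j) ≥ b_i + b_j − (n − 1) leads to Gabow's ratio.

Our gain comes from bounding these terms for all pairs of phases together. In a weighted sum, they are at least as large as the pairwise intersections of some sets of sizes b_1, …, b_T in a universe of n − 1 items.

**Lemma 4.2** *For any μ_1, …, μ_T ≥ 0 there are sets J_1, …, J_{n−1} ⊆ [T] such that each j ∈ [T] lies in exactly b_j of them, and*

$$\sum_{j<i}\mu_i\,\chi_i(B_j)\;\ge\;\sum_{r=1}^{n-1}\ \sum_{i\in J_r}\mu_i\,|J_r\cap[i-1]| ,$$

*where the left side is summed over all 1 ≤ j < i ≤ T.*

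*Proof:* For 0 ≤ j ≤ T, give the pairs of vertices the weights w_j = Σ_{i>j} μ_i χ_i. Let Γ_j(y) be the set of pairs of w_j-weight at most y. For a set Γ of pairs, let κ(Γ) be the number of components of (V, Γ) minus one. The function κ is supermodular, because n − 1 − κ is the rank function of a graphic matroid.

We decide which sets J_r contain j in the order j = T, …, 1. Write y_j(r) = Σ_{i∈J_r, i>j} μ_i. We maintain the invariant

$$|\{r: y_j(r)>y\}|\le\kappa(\Gamma_j(y))\quad\text{for all real }y. \tag{3}$$

It holds for j = T, since w_T and y_T vanish.

Suppose that (3) holds for some j ≥ 1. Let M be a minimum spanning tree of the complete graph on V under w_j. Its edges of weight at most y have the same components as Γ_j(y). So exactly κ(Γ_j(y)) of its edges have weight greater than y. By (3), we can number the edges of M as e_1, …, e_{n−1} so that w_j(e_r) ≥ y_j(r) for all r.

Let P be the set of pairs that lie within a class of Π_j. Starting from P, scan M in order of increasing weight and keep each edge that joins two components. The kept set M′ has b_j edges, and exactly κ(P ∪ Γ_j(y)) of them have weight greater than y. Put j in J_r if and only if e_r ∈ M′.

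Since P ∪ B_j is connected, at least κ(P ∪ Γ_j(y)) edges of B_j have weight greater than y. Integrating over y ≥ 0 gives

$$w_j(B_j)\ge w_j(M')\ge\sum_{r:\,j\in J_r}y_j(r). \tag{4}$$

We now verify (3) for j − 1. Fix y, and let Γ = Γ_j(y) and Γ′ = Γ_j(y − μ_j). Then Γ′ ⊆ Γ and Γ_{j−1}(y) = Γ ∩ (P ∪ Γ′).

If y_{j−1}(r) > y, then either e_r ∈ M ∖ M′ has weight greater than y, or e_r ∈ M′ has weight greater than y − μ_j. By supermodularity, the number of such r is at most

$$\kappa(\Gamma)-\kappa(P\cup\Gamma)+\kappa(P\cup\Gamma')\;\le\;\kappa\bigl(\Gamma\cap(P\cup\Gamma')\bigr).$$

This proves the invariant. Summing (4) over j proves the lemma. ∎

### 4.2 Performance analysis

Let a = 0.86 and γ = 0.29. We use the multipliers

$$\mu_i=\int_{2(i-1)/k}^{2i/k}\frac{a\,dt}{2+\gamma-t}.$$

Their sum is at most 0.86 ln(229/129) < 0.4936.

**Lemma 4.3** *For every J ⊆ [T],*

$$\sum_{i\in J}\Bigl(1-\mu_i\bigl(k-i+1+|J\cap[i-1]|\bigr)\Bigr)\le0.0777\cdot\frac k2 .$$

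*Proof:* Let L ⊆ [0, 1] be the union of the intervals [2(i − 1)/k, 2i/k] for i ∈ J. Let z(t) be the measure of L ∩ [0, t], and let λ = z(1). On the interval belonging to i ∈ J,

$$k-i+1+|J\cap[i-1]|=\frac k2\,(2-t+z(t)).$$

So the left side of the lemma is k/2 times

$$\int_L\Bigl(1-\frac{a(2-t+z(t))}{2+\gamma-t}\Bigr)dt=\int_0^\lambda\Bigl(1-a+\frac{a(\gamma-z)}{2+\gamma-t(z)}\Bigr)dz, \tag{5}$$

where t(z) is the first time at which z(t) reaches z.

We first reduce to the case in which L is an interval. The function t(z) − z is nondecreasing, with values in [0, 1 − λ]. Put p = t(γ) − γ if λ > γ, and p = 1 − λ otherwise. Then t(z) ≤ p + z for z ≤ γ, and t(z) ≥ p + z for z > γ. In both ranges, replacing t(z) by p + z does not decrease the last integrand. With q = p + λ, it follows that (5) is at most

$$\Psi(p,q)=q-p-a(2-p)\ln\frac{2+\gamma-p}{2+\gamma-q},\qquad 0\le p\le q\le1 .$$

For fixed p, this function is concave in q and has its maximum at q = 0.57 + 0.86p. This point is at most 1 exactly when p ≤ 1/2.

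Suppose p ≤ 1/2. The maximum over q is u − w + w ln(w/u), where u = 2 + γ − p and w = a(2 − p). This expression is jointly convex in (u, w), and hence convex in p. Its values at p = 0 and p = 1/2 are

$$0.57-1.72\ln\tfrac{229}{172}<0.0777\qquad\text{and}\qquad 0.5-1.29\ln\tfrac{179}{129}<0.0775 .$$

Suppose p ≥ 1/2. Then Ψ(p, q) ≤ ψ(p), where ψ(p) = Ψ(p, 1). We have ψ(1/2) < 0.0775 and

$$\psi'(\tfrac12)=-1+0.86\ln\tfrac{179}{129}+\tfrac{129}{179}\in(0,\,0.003).$$

On [1/2, 1] we also have

$$\psi''(p)=-\frac{a}{2+\gamma-p}-\frac{a\gamma}{(2+\gamma-p)^2}<-0.48 .$$

Hence ψ(p) < 0.0775 + 0.003²/0.96 < 0.0777. ∎

**Theorem 4.4** *ρ\*_k ≤ 11/7 for even k, and ρ\*_k ≤ 11/7 + 1/k for odd k.*

*Proof:* Multiply the inequality of Lemma 4.1 by μ_i, sum over i, and apply Lemma 4.2. This gives

$$\sum_{r}\sum_{i\in J_r}\mu_i\bigl(k-i+1+|J_r\cap[i-1]|\bigr)\le0.4936\,\mathrm{OPT}.$$

Add the inequality of Lemma 4.3 for each J_r. Since Σ_r |J_r| = Σ_i b_i, we obtain

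$$\sum_ib_i\le0.4936\,\mathrm{OPT}+0.0777\cdot\frac{k(n-1)}2\le0.5713\,\mathrm{OPT}<\frac47\,\mathrm{OPT}.$$

The forests contribute at most ⌈k/2⌉n edges. This is at most OPT for even k, and at most (1 + 1/k)OPT for odd k. ∎

## 5 Conclusions

On simple graphs and for large k, the bound of 1.85 for the KR algorithm can be lowered to 5 − 2√3 + o(1), and no further. Two questions remain.

1. Does ρ*_k also tend to 5 − 2√3? The argument of Section 3.4 relies on almost all triggering cuts being single vertices, which need not hold with parallel edges.
2. What is ρ_k for small even k? Our examples give 3/2 for k = 4 and 50/33 for k = 6. The upper bounds are 25/16 [4] and 11/7, respectively.
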